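# High-Density Capacity of First Arrival Position Channels: A Spectral Formula and the Value of Arrival Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter releases up to $M$ identical molecules at once, and a parallel absorbing plane at distance $\lambda$ records where they first arrive. We determine the leading term of the capacity of this First Arrival Position (FAP) channel in every dimension, for dense release, vertical drift and a cubical aperture much wider than $\lambda$. The answer is a Shannon-type integral over spatial frequency, with error bounds that are uniform in the drift strength. The receiver may also record noisy or quantized arrival times, and may miss molecules with a time-dependent probability. For fixed positive drift, all such receivers are covered. For vanishing drift, we impose a monotonicity condition. In 3D with fixed drift, the position-only capacity per unit area is asymptotically $(\log M)^3/(96\pi\lambda^2)$ nats, and exact arrival times double it. A shutter that discards all but the earliest molecules already multiplies it by $16/9$. The converse rests on a volume-contraction inequality for the heat flow that holds for every release pattern.

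## I. Introduction

Diffusion blurs any spatial pattern of molecules, and identical molecules carry no record of where they started. A dense release still lets the receiver resolve detail much finer than the blur. This paper determines how much information such a pattern can carry.

### A. Background on First Arrival Position Channels

Lee, Lo, Wu and Hsieh [1] computed the characteristic function (CF) of vertically-drifted FAP noise and bounded the capacity under a second-moment constraint. Lee later found the high-power expansion for positive drift and showed that observing the arrival time adds a bounded number of nats [2]. He also described optimal inputs under a mean-radius constraint [3]. These results concern one molecule per channel use.

The application proposed in [1], molecular MIMO [4], involves many identical molecules that interfere with each other. Brand et al. [5] studied the rate per unit area of specific arrays of links. To our knowledge, the capacity over all release patterns has not been determined.

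The many-molecule FAP channel is a noisy permutation channel. For a fixed finite alphabet, such channels carry $O(\log M)$ nats [6], [7]. For general alphabets, Han and Niles-Weed [8] bound the capacity by a divergence covering number, which must then be evaluated. Related covering numbers are known sharply for bounded analytic functions [9], [10], and there are order bounds for Gaussian mixtures [11].

These results use a fixed norm. Here the norm depends on the input, because the transmitter can suppress shot noise by leaving regions empty. With exact arrival times, the $\chi^2$-divergence between two release points is even infinite once they are $\lambda/\sqrt2$ apart. A sharp converse must show that uneven patterns gain nothing at leading order.

### B. Main Results of this Work

We consider parallel planes, vertical drift, simultaneous release and a cubical aperture.

- **A capacity formula.** We assign a transfer function $\Gamma$ to each receiver. Without timing information, $\Gamma$ is the squared CF of [1]. Theorems 1 and 2 bound the capacity on both sides by one integral of $\Gamma$, and the bounds agree at leading order for dense release and wide apertures. The upper bound requires either a drift that is not too small or a monotone receiver.
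- **The value of arrival time.** In this regime and at fixed drift, exact arrival times multiply the capacity by $2^{d/2}$, where $d$ is the dimension of the receiver. In 3D, a suitably timed shutter gives the factor $16/9$, and suitably fast degradation gives $32/25$.
- **A converse method.** We prove that the heat flow contracts volumes in the $\chi^2$ geometry of every release pattern at essentially the rate of the uniform pattern, or faster.

The converse combines the Li–Yau inequality [13], the method of evolving volume elements [14] and the covering bound of Yang and Barron [12]. The $\chi^2$ dissipation identity that it starts from is standard (see [15] for related contraction bounds). Lemma 5 adapts an argument of [8], and the lower bound uses dithering as in [16].

### C. Organization of this Paper

Section II defines the channel. Section III develops the covering method, and Section IV collects properties of the arrival time and the receiver. The capacity bounds are proved in Section V and evaluated in Section VI. Section VII concludes.

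## II. System Model

### A. Physical Model

The transmitter and the absorbing receiver are parallel $d$-dimensional planes at distance $\lambda>0$ in $\mathbb R^{d+1}$. Molecules move independently, with variance rate $\sigma^2$ and constant vertical drift $\sigma^2u$ toward the receiver. Here $u\ge0$ is the quantity denoted by $|u|$ in [1].

Let $T$ be the arrival time multiplied by $\sigma^2$. Its density is
$$g_\lambda(t)=\frac{\lambda}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(\lambda-ut)^2}{2t}\Big).$$
Given $T=t$, the lateral displacement has the centered Gaussian density $\varphi_t$ with covariance $tI_d$. Its CF is [1], [2]
$$\Phi(\omega)=\mathbb E\,e^{-T|\omega|^2/2}=\exp\Big(-\lambda\big(\sqrt{|\omega|^2+u^2}-u\big)\Big).\tag{1}$$

### B. Communication Model

An *input* is a sum $\mu$ of at most $M$ unit point masses in the aperture $\mathcal A=[-A/2,A/2]^d$. All molecules are released at time zero, and different channel uses do not interfere.

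A molecule with $T=t$ is detected with probability $\eta(t)$. A detected molecule produces its exact arrival position $Y$ and a real *clock reading* $S$, drawn from a law that depends only on $t$. These operations are independent across molecules, and we assume $\mathbb E\,\eta(T)>0$. A *receiver* is a choice of $\eta$ and of the reading law. It is *lossless* if $\eta\equiv1$.

The output is the unordered collection of the pairs $(S,Y)$. The capacity $C$ is the supremum, over all input distributions, of the mutual information between input and output. Logarithms are natural.

We call a receiver *monotone* if $\eta$ is nonincreasing and, for all $t'\le t\le\infty$, the function
$$s\mapsto \Pr(T\le t'\mid \text{detected},\ S=s,\ T\le t)$$
is nonincreasing where it is defined. The second condition holds when $S$ is a nondecreasing function of $T$. This covers *no clock* ($S$ constant), the *ideal clock* ($S=T$) and time bins. It also holds when $S$ equals $T$ plus independent log-concave jitter, since that kernel has monotone likelihood ratio.

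### C. The Transfer Function

Let $m(ds)=\Pr(\text{detected},\,S\in ds)$, and define
$$\Phi_s(\omega)=\mathbb E\big[e^{-T|\omega|^2/2}\mid\text{detected},\,S=s\big],\qquad \Gamma(\omega)=\int\Phi_s(\omega)^2\,m(ds).$$
The function $\Gamma$ is positive, continuous, radial and nonincreasing in $|\omega|$. By Jensen's inequality,
$$\Gamma(\omega)\le\Phi(\sqrt2\,\omega),\qquad\text{and}\qquad \Gamma(\omega)\ge\Phi(\omega)^2\ \text{ for lossless receivers}.\tag{2}$$
The ideal clock attains the first bound, and no clock attains the second.

Define the blur length, the log-density and a bandwidth by
$$\ell=\frac{\lambda}{\sqrt{1+\lambda u}},\qquad L=\log\frac{M\ell^d}{A^d},\qquad B^2=\frac{2L}{\ell^2}+\frac{2L^2}{\lambda^2}.$$
Thus $e^L$ is the number of molecules available per blur cell. With $\log_+=\max(\log,0)$, our capacity formula is
$$\boxed{\;C_*=\frac{A^d}{2(2\pi)^d}\int_{\mathbb R^d}\log_+\!\big(e^L\,\Gamma(\omega)\big)\,d\omega.\;}\tag{3}$$

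Throughout, $K$ denotes a constant that depends only on $d$ and may change from line to line, and $V_d$ is the volume of the unit ball. We always assume
$$L\ge L_0(d)\qquad\text{and}\qquad AB\ge L,\tag{4}$$
where $L_0(d)$ is sufficiently large. The second condition holds whenever $A\ge\lambda$.

In Sections III and IV, in Appendices A and B, and in the proofs of the theorems, we choose the unit of length so that $\ell=1$. Then
$$\lambda^2=1+\lambda u,\qquad u\le\lambda,\qquad 2L\le B^2\le4L^2,\qquad A\ge\tfrac12,\qquad M=e^LA^d .$$
In these units we set $\varepsilon=B^{-2}$, $t_0=4\varepsilon$ and $t_1=L^4$.

## III. A Volume-Contraction Framework for Counting Release Patterns

Molecules with $T=t$ have mean spatial profile proportional to $\mu*\varphi_t$. In this section we count how many inputs are needed to approximate these profiles at all times simultaneously.

### A. Contraction of Volumes Under the Heat Flow

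Fix a nonzero input $\nu$, and put $q_t=\nu*\varphi_{t-\varepsilon}$. For a finitely supported signed measure $\alpha$ on $\mathcal A$, define the positive definite quadratic form
$$Q_t(\alpha)=\int\frac{(\alpha*\varphi_t)^2}{q_t}\,dy,\qquad t\ge t_0 .$$
The integrand has Gaussian decay because $t<2(t-\varepsilon)$, and the derivatives of $\log q_t$ grow at most polynomially. This justifies the differentiations and integrations by parts below.

**Lemma 1 (Volume Contraction).** The function $t\mapsto Q_t(\alpha)$ is nonincreasing. For every $k$-dimensional space $W$ of such measures and every $E\ge0$,
$$\frac{d}{dt}\log\det(Q_t|_W)\le k\Big(\frac{d}{2(t-\varepsilon)}-E\Big)+V_d\int_0^E\Big(\frac{A\sqrt x+4tE+\pi\sqrt d}{2\pi}\Big)^d dx .$$
In particular, the bound does not depend on $\nu$.

*Proof.* Write $h=(\alpha*\varphi_t)/q_t$ and $v=h\sqrt{q_t}$. Both $\alpha*\varphi_t$ and $q_t$ solve the heat equation $\partial_t=\Delta/2$. Integration by parts gives
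$$-\frac{d}{dt}Q_t(\alpha)=\int q_t|\nabla h|^2=\int|\nabla v|^2+\int v^2\Big(\tfrac14|\nabla\log q_t|^2+\tfrac12\Delta\log q_t\Big).$$
The first equality proves monotonicity.

Let $\nu_y$ be the probability measure proportional to $\varphi_{t-\varepsilon}(y-x)\,\nu(dx)$. Then
$$\nabla\log q_t(y)=\frac{\operatorname{mean}(\nu_y)-y}{t-\varepsilon},\qquad \Delta\log q_t(y)=\frac{\operatorname{tr}\operatorname{Cov}(\nu_y)}{(t-\varepsilon)^2}-\frac d{t-\varepsilon}\ge-\frac d{t-\varepsilon}.$$
The last bound is the Li–Yau inequality. Since the mean of $\nu_y$ lies in $\mathcal A$,
$$\frac{d}{dt}Q_t(\alpha)\le\frac{d}{2(t-\varepsilon)}Q_t(\alpha)-\mathcal E(v),\qquad \mathcal E(v)=\int\Big(|\nabla v|^2+\frac{\operatorname{dist}(y,\mathcal A)^2}{4t^2}v^2\Big)dy.$$

At a given time, choose a $Q_t$-orthonormal basis of $W$. The corresponding functions $v_1,\dots,v_k$ are orthonormal in $L^2(\mathbb R^d)$. Jacobi's formula gives
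$$\frac d{dt}\log\det(Q_t|_W)\le k\Big(\frac{d}{2(t-\varepsilon)}-E\Big)+\sum_{i=1}^k\big(E-\mathcal E(v_i)\big).$$

Let $\mathcal A'$ be the concentric cube of side $A'=A+4t\sqrt E$. Outside $\mathcal A'$, the potential in $\mathcal E$ is at least $E$. Let $\psi_n$, $n\in\mathbb N_0^d$, be the orthonormal Neumann eigenfunctions of $\mathcal A'$, with eigenvalues $e_n=\pi^2|n|^2/A'^2$. By Bessel's inequality,
$$\sum_i\big(E-\mathcal E(v_i)\big)\le\sum_i\int_{\mathcal A'}\big(Ev_i^2-|\nabla v_i|^2\big)=\sum_n(E-e_n)\sum_i\langle v_i,\psi_n\rangle^2\le\sum_n(E-e_n)_+ .$$
The last sum equals $\int_0^E\#\{n:e_n\le x\}\,dx$. Comparing lattice points with unit cubes, we have
$$\#\{n:e_n\le x\}\le 2^{-d}V_d\big(A'\sqrt x/\pi+\sqrt d\big)^d .$$
Finally, $A'\sqrt x\le A\sqrt x+4tE$ for $x\le E$. ∎

### B. From Volumes to a Simultaneous Covering

**Lemma 2 (Simultaneous Covering).** Let $F_0,\dots,F_n$ be positive definite quadratic forms on a real vector space, and let $h_0,\dots,h_{n-1}\ge0$. Suppose that
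$$\det(F_{j+1}|_W)\le e^{h_j}\det(F_j|_W)$$
for every finite-dimensional subspace $W$ and every $j<n$. Then each set $U\subset\{F_0\le R^2\}$ has a subset $U'$ of size at most $\exp(\frac12\sum_jh_j)$ with the following property. For every $\mu\in U$, some $\mu'\in U'$ satisfies $F_j(\mu-\mu')\le49(n+1)R^2$ for all $j$.

*Proof.* Let $\bar F_j$ be the average of $F_j,\dots,F_n$. It suffices to bound the size of any finite subset of $U$ whose points are more than $7R$ apart in the norm $\bar F_0^{1/2}$, because a maximal such subset can serve as $U'$. We may therefore work in a finite-dimensional space.

Let $\Lambda(F'|F)$ be the sum of $\log_+$ over the eigenvalues of $F'$ relative to $F$. By Cauchy interlacing,
$$\Lambda(F'|F)=\max_W\log\frac{\det(F'|_W)}{\det(F|_W)},$$
where $W=\{0\}$ is allowed. Hence $\Lambda$ satisfies the triangle inequality. The eigenvalue definition shows that replacing $F'$ by a convex combination of $F$ and $F'$ cannot increase $\Lambda(F'|F)$. Consequently,
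$$\Lambda(\bar F_j|F_j)\le\Lambda(\bar F_{j+1}|F_j)\le\Lambda(\bar F_{j+1}|F_{j+1})+h_j ,$$
and so $\Lambda(\bar F_0|F_0)\le\sum_jh_j$.

In the norm $\bar F_0^{1/2}$, the set $\{F_0\le R^2\}$ is thus an ellipsoid with semi-axes $Rs_i$, where $\sum_i\log_+s_i\le\frac12\sum_j h_j$. Project onto the axes with $s_i>3$. The discarded part of any difference has norm at most $6R$, so the projected points are more than $3R$ apart. The balls of radius $3R/2$ around them are disjoint and lie in the projected ellipsoid dilated by $3/2$. Comparing volumes, there are at most $\prod_{s_i>3}s_i$ points. ∎

### C. Covering All Release Patterns

**Proposition 1 (Covering at a Prescribed Accuracy).** Let $a:[0,\infty)\to[0,2L]$ be concave, nondecreasing, $B^2$-Lipschitz and constant on $[t_1,\infty)$, with $a(0)=0$. There is a set $\mathcal N$ of inputs, containing $0$, such that
$$\log|\mathcal N|\le\frac{A^d}{2(2\pi)^d}\int\sup_{t\ge0}\big(a(t)-t|\omega|^2\big)\,d\omega+K(AB)^d\Big(\log L+\frac{L^2}{AB}\Big).\tag{5}$$
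For each nonzero input $\mu$, there are $\mu'\in\mathcal N$ and a nonzero reference input $\nu$ for which
$$q_t\le K\,\mu'*\varphi_t\qquad(t\ge t_0),\tag{6}$$
$$Q_t(\mu-\mu')\le L^KMe^{-a(t)}\qquad(t\ge t_0),\tag{7}$$
$$\int\frac{((\mu-\mu')*\varphi_t)^2}{\mu'*\varphi_t}\le3Me^{\varepsilon/t}\qquad(t>0).\tag{8}$$

*Proof.* **Step 1: Classes.** Split $\mathcal A$ into $J=\lceil\sqrt d\,AB\rceil^d$ congruent cells, each of diameter at most $\sqrt\varepsilon$. Label a cell $0$ if it is empty, and $1+\lfloor\log_2 c\rfloor$ if it contains $c\ge1$ molecules. Two inputs belong to the same *class* if all their labels agree.

By concavity, the labels sum to at most $J(1+\log_2(1+M/J))\le2LJ$. The number of classes is therefore at most
$$\binom{\lfloor2LJ\rfloor+J}{J}\le\big(e(2L+1)\big)^J\le\exp\big(K(AB)^d\log L\big).$$

Fix a nonzero class and a member $\nu$ of it. Within a class, the counts in each cell agree up to a factor of $2$. For $x,x'$ in one cell and $t\ge t_0$,
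$$\frac{\varphi_{t-\varepsilon}(y-x')}{\varphi_t(y-x)}\le\Big(\frac t{t-\varepsilon}\Big)^{d/2}e^{|x-x'|^2/(2\varepsilon)}\le K .$$
Hence (6) holds for every member $\mu'$.

The function $(f,f')\mapsto f^2/f'$ is convex and homogeneous of degree one. Applying this cell by cell, for any two members we obtain
$$\int\frac{(\mu*\varphi_t)^2}{\mu'*\varphi_{t'}}\le2M\max_{|x-x'|^2\le\varepsilon}\int\frac{\varphi_t(y-x)^2}{\varphi_{t'}(y-x')}\,dy .$$
For $t'=t$, the maximum is $e^{\varepsilon/t}$, which gives (8). For $(t,t')=(4\varepsilon,3\varepsilon)$, it is finite and, by scaling, depends only on $d$. Thus $Q_{t_0}(\mu)\le KM$ throughout the class.

**Step 2: Covering one class.** Put $\tilde Q_t=e^{a(t)}(t-\varepsilon)^{-d/2}Q_t$, and apply Lemma 1 with $E=a'(t)$. We have $E\le B^2$, and concavity gives $tE\le a(t)\le2L$. Since $AB\ge L$, for almost every $t\ge t_0$ and every $W$,
$$\frac d{dt}\log\det(\tilde Q_t|_W)\le H(t):=\Big(\frac A{2\pi}\Big)^d\int\big(a'(t)-|\omega|^2\big)_+d\omega+KL(AB)^{d-1}a'(t).$$
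Concavity also gives $\int_0^\infty(a'(t)-x)_+dt=\sup_t(a(t)-tx)$. Therefore
$$\int_0^\infty H(t)\,dt\le\Big(\frac A{2\pi}\Big)^d\int\sup_t\big(a(t)-t|\omega|^2\big)d\omega+KL^2(AB)^{d-1}.$$

Let $\tau_j=t_0+j\varepsilon$ for $0\le j\le n=\lceil t_1/\varepsilon\rceil$. Since $a(t_0)\le4$, we may apply Lemma 2 to the class with
$$F_j=\tilde Q_{\tau_j},\qquad h_j=\int_{\tau_j}^{\tau_{j+1}}H(t)\,dt,\qquad R^2=KM\varepsilon^{-d/2}.$$
Let $\mathcal N$ consist of $0$ and the resulting subsets of all classes. It satisfies (5).

Both $n+1$ and $\tau_n/\varepsilon$ are at most $L^K$, so (7) holds at every $\tau_j$. The form $Q_t$ is nonincreasing, while $a$ grows by at most $1$ between grid points and is constant after $\tau_n$. Hence (7) holds for all $t\ge t_0$. ∎

## IV. Properties of the Arrival Time and the Receiver

### A. Early and Late Arrivals

**Lemma 3 (Arrival Time Estimates).** For every $u\ge0$:

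1. $\mathbb E\,e^{1/(10T)}\le3/2$.
2. $\mathbb E\,e^{-B^2T}\le e^{-2L}$. In particular, $\Pr(T<t_0)\le e^{4-2L}$, and $\Gamma(\omega)\le e^{-2L}$ for $|\omega|\ge B$.
3. $\Pr(T>t_1)\le1/2$. If $\lambda u\ge1/L$, then $\Pr(T>t_1)\le e^{-2L}$.

The proof is in Appendix A.

### B. Restricting to a Time Window

The converse uses the following hypothesis:

**(H)** Either $\lambda u\ge1/L$, or the receiver is monotone.

Let $\pi_s$ be the conditional law of $T$ given detection and $S=s$, restricted to $[t_0,t_1]$ and not renormalized. Write $|\pi_s|$ for its mass. Readings with $|\pi_s|=0$ are omitted from the integrals below.

**Lemma 4 (Windowed Transfer Function).** Under (H),
$$\int\frac1{|\pi_s|}\Big(\int e^{-t|\omega|^2/2}\,\pi_s(dt)\Big)^2m(ds)\le2\Gamma(\omega)+e^{-2L}.$$

*Proof.* Conditionally on detection, set
$$P_s=\Pr(T\le t_1\mid S=s),\qquad\Psi_s=\mathbb E\big[e^{-T|\omega|^2/2}\mid S=s,\ T\le t_1\big].$$
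Excluding the times below $t_0$ can only lower this conditional mean, and $|\pi_s|\le P_s$. So the left side of the claim is at most $\int P_s\Psi_s^2\,dm$. On the other hand, $\Gamma(\omega)\ge\int P_s^2\Psi_s^2\,dm$.

If $\lambda u\ge1/L$, the claim follows from $P_s\le2P_s^2+(1-P_s)$ and Lemma 3(3).

If the receiver is monotone, then $P_s$ and $\Psi_s$ are both nonincreasing in $s$. Chebyshev's association inequality for the measure $P_s\,m(ds)$, followed by Cauchy–Schwarz, gives
$$\Gamma(\omega)\ge\frac{\int P_s^2\,dm}{\int P_s\,dm}\int P_s\Psi_s^2\,dm\ge\frac{\int P_s\,dm}{\int dm}\int P_s\Psi_s^2\,dm .$$
The last ratio is $\Pr(T\le t_1\mid\text{detected})$. Since $\eta$ is nonincreasing, it is at least $\Pr(T\le t_1)\ge1/2$. ∎

### C. Comparison with a Poisson Process

For a fixed input the output is not a Poisson process, but the divergence from one is small enough for our purpose.

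**Lemma 5 (Poisson Comparison).** Suppose that each pair $(T,Y)$ is independently deleted or processed by a fixed random rule. Let $P_\mu$ be the law of the resulting point process, and let $\Pi_\mu$ be the Poisson law with the same mean measure. Then $D(P_\mu\|\Pi_\mu)\le KLA^d$ for every input $\mu$.

The proof is in Appendix B.

## V. Bounds on the Capacity of the Many-Molecule FAP Channel

### A. Lower Bound on Capacity

**Theorem 1 (Lower Bound on $C$).** Assume (4). For every $u\ge0$ and every receiver,
$$C\ge C_*-K(AB)^d\log L .$$

*Proof.* Let $n_1$ be the smallest odd integer that is at least $AB$. Put $n=n_1^d$ and $\mathcal I=\{-\frac{n_1-1}2,\dots,\frac{n_1-1}2\}^d$. We use the release sites $(A/n_1)\mathcal I$ and the frequencies $\Omega=(2\pi/A)\mathcal I$. The matrix $(n^{-1/2}e^{i\omega\cdot x})$, indexed by these frequencies and sites, is unitary.

Let $b=\lfloor M/n\rfloor$, so that $b\ge e^LL^{-K}\ge1$. At each site $x$, release $X_x$ molecules, where the $X_x$ are independent and uniform on $\{0,\dots,b\}$. The receiver forms
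$$Z(\omega)=\frac1{\Gamma(\omega)}\sum_{\text{detected}}\Phi_S(\omega)\,e^{i\omega\cdot Y}.$$
A molecule released at $x$ contributes a term with mean $e^{i\omega\cdot x}$ and second absolute moment $1/\Gamma(\omega)$. Hence $n^{-1/2}Z(\omega)$ estimates the unitary Fourier coefficient of $X$ at $\omega$ with mean square error at most $b/\Gamma(\omega)$.

Use this estimate if $b\Gamma(\omega)\ge1$, and the prior mean otherwise. The resulting error is
$$e(\omega)\le\frac{b^2}{\max(1,b\Gamma(\omega))},$$
and the right side is at least $1$. By conjugate symmetry, inverting the transform gives a real estimate $\hat X$.

Let $U$ be independent and uniform on $[-\frac12,\frac12]^n$. The Gaussian maximum-entropy bound and Hadamard's inequality in the Fourier basis give
$$H(X\mid\text{output})=h(X+U\mid\text{output})\le h(X+U-\hat X)\le\tfrac12\sum_{\omega\in\Omega}\log\Big(2\pi e\big(e(\omega)+\tfrac1{12}\big)\Big).$$
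Since $H(X)=n\log(b+1)$, we obtain
$$C\ge\tfrac12\sum_{\omega\in\Omega}\log_+\big(b\Gamma(\omega)\big)-Kn\ge\tfrac12\sum_{\omega\in\Omega}\log_+\big(e^L\Gamma(\omega)\big)-K(AB)^d\log L .$$

The function $\log_+(e^L\Gamma)$ is at most $L$. By Lemma 3(2), its positive superlevel sets are balls of radius at most $B$. The set $\Omega$ contains every point of $(2\pi/A)\mathbb Z^d$ in these balls. Counting lattice points in each ball shows that the sum differs from $2C_*$ by at most $KL(AB)^{d-1}\le K(AB)^d$. ∎

### B. Upper Bound on Capacity

**Theorem 2 (Upper Bound on $C$).** Assume (4) and (H). Then
$$C\le C_*+K(AB)^d\Big(\log L+L^{1-d/2}+\frac{L^2}{AB}\Big).$$

*Proof.* **Step 1: An enhanced receiver.** For each molecule with $T\notin[t_0,t_1]$, reveal $(T,Y)$, whether or not the molecule would have been detected. In a separate list, reveal $(S,Y)$ for the remaining detected molecules. The original output can be simulated from these lists, so it suffices to bound the capacity of this receiver.

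Its mean measure has a density $f_\mu$. On the first list, $f_\mu=\mu*\varphi_t$ with respect to $g_\lambda(t)\,dt\,dy$. On the second, $f_\mu=\int\mu*\varphi_t\,\pi_s(dt)$ with respect to $m(ds)\,dy$.

**Step 2: The accuracy profile.** Let $L'=L+\kappa\log L$, where $\kappa=\kappa(d)$ is chosen below. We take $L_0$ large enough that $L'\le2L$. Write $\Gamma(\omega)=\gamma(|\omega|^2)$, and define
$$G(x)=\max\{0,\ L'+\log\gamma(x),\ L'-t_1x\},\qquad a(t)=\min_{0\le x\le B^2}\{G(x)+tx\}.$$
The function $G$ is nonincreasing and $G(0)=L'$. By Lemma 3(2), it vanishes for $x\ge B^2$. It follows that $a$ satisfies the hypotheses of Proposition 1, with $a(t)=L'$ for $t\ge t_1$.

We also have $\sup_t(a(t)-tx)\le G(x)$ for all $x\ge0$. For $x\le B^2$ this follows from the definition of $a$, and for larger $x$ it follows from $a(t)\le tB^2$. Since $\int(L'-t_1|\omega|^2)_+d\omega\le K$, Proposition 1 provides a set $\mathcal N$ with
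$$\log|\mathcal N|\le C_*+K(AB)^d\Big((1+\kappa)\log L+\frac{L^2}{AB}\Big).\tag{9}$$

**Step 3: The approximation error.** Fix $\mu\ne0$, take $\mu'$ and $\nu$ from Proposition 1, and put $\delta_t=(\mu-\mu')*\varphi_t$. We claim that
$$\int\frac{(f_\mu-f_{\mu'})^2}{f_{\mu'}}\le KA^d.\tag{10}$$

*Early arrivals.* Note that $2\varepsilon\le1/10$. By (8) and Lemma 3, the times $t<t_0$ contribute at most
$$3M\,\mathbb E\big[e^{\varepsilon/T};\,T<t_0\big]\le3M\sqrt{\mathbb E\,e^{2\varepsilon/T}\,\Pr(T<t_0)}\le KA^d .$$

*Late arrivals.* By (6) and (7), the times $t>t_1$ contribute at most $L^KMe^{-L'}$.

*The second list.* Put $q^s=\int q_t\,\pi_s(dt)$ and $\delta^s=\int\delta_t\,\pi_s(dt)$. By (6), it suffices to bound $\iint(\delta^s)^2/q^s\,dy\,m(ds)$.

For $t_0\le t\le t'\le t_1$, a comparison of Gaussian kernels gives $q_{t'}\ge(3\varepsilon/t_1)^{d/2}q_t$. Hence $q^s\ge L^{-K}\pi_s([t,t_1])\,q_t$. Minkowski's inequality and (7) now give
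$$\Big(\int\frac{(\delta^s)^2}{q^s}\,dy\Big)^{1/2}\le L^K\sqrt M\int\frac{e^{-a(t)/2}}{\pi_s([t,t_1])^{1/2}}\,\pi_s(dt).$$
The function $e^{-a(t)/2}$ is nonincreasing, and $\pi_s([t,t_1])^{-1/2}$ is nondecreasing. The latter has $\pi_s$-integral at most $2|\pi_s|^{1/2}$, because $\pi_s\{t:\pi_s([t,t_1])\le z\}\le z$. By Chebyshev's association inequality,
$$\int\frac{(\delta^s)^2}{q^s}\,dy\le\frac{L^KM}{|\pi_s|}\Big(\int e^{-a(t)/2}\,\pi_s(dt)\Big)^2.\tag{11}$$

Let $\mathcal X=\{i/t_1:0\le i\le\lceil B^2t_1\rceil\}$, a set of at most $L^K$ points. Round the minimizer in the definition of $a(t)$ upward to $\mathcal X$. Since $G$ is nonincreasing, this shows that
$$e^{-a(t)/2}\le e^{1/2}\sum_{x\in\mathcal X}e^{-G(x)/2}e^{-tx/2}\qquad(t\le t_1).$$
Insert this in (11), apply Cauchy–Schwarz to the sum, and integrate over $s$. By Lemma 4, the second list contributes at most
$$L^KM\sum_{x\in\mathcal X}e^{-G(x)}\big(2\gamma(x)+e^{-2L}\big)\le L^KMe^{-L'} .$$

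None of the exponents $K$ in this step depends on $\kappa$. Since $L^KMe^{-L'}=L^{K-\kappa}A^d$, a sufficiently large $\kappa(d)$ proves (10).

**Step 4: From covering to capacity.** The point process with law $P_\mu$ has mean density $f_\mu$. The formula for the likelihood ratio of two Poisson processes therefore gives
$$D(P_\mu\|\Pi_{\mu'})=D(P_\mu\|\Pi_\mu)+\int\Big(f_\mu\log\frac{f_\mu}{f_{\mu'}}-f_\mu+f_{\mu'}\Big).$$
Since $\log z\le z-1$, the integral is at most the left side of (10). With Lemma 5, we get $D(P_\mu\|\Pi_{\mu'})\le KLA^d$. For $\mu=0$, the same bound holds with $\mu'=0$.

Let $\bar\Pi$ be the uniform mixture of the laws $\Pi_{\mu'}$ over $\mu'\in\mathcal N$. Then
$$C\le\sup_\mu D(P_\mu\|\bar\Pi)\le\log|\mathcal N|+KLA^d .$$
Finally, $LA^d\le L^{1-d/2}(AB)^d$, and (9) completes the proof. ∎

### C. Matching of the Bounds and the Value of Arrival Time

We now return to arbitrary units of length.

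**Corollary 1 (Capacity Formula, Uniform in the Drift).** Let $L\ge L_0(d)$ and $A\ge\lambda$. For every lossless receiver satisfying (H),
$$\Big|\frac C{C_*}-1\Big|\le K\Big(\frac1{\sqrt L}+\frac\lambda A\Big).$$
This includes no clock and the ideal clock for every $u\ge0$. For $d=2$,
$$C_*^{\text{no clock}}=\frac{A^2L^2(L+6\lambda u)}{96\pi\lambda^2},\qquad C_*^{\text{ideal clock}}=\frac{A^2L^2(2L+6\lambda u)}{96\pi\lambda^2}.\tag{12}$$

*Proof.* We have $B^2\le2uL/\lambda+4L^2/\lambda^2$. For $|\omega|\le B/8$, it follows that $\sqrt{|\omega|^2+u^2}\le u+L/(4\lambda)$, and so $\Gamma(\omega)\ge e^{-L/2}$ by (1) and (2). Hence $C_*\ge L(AB)^d/K$. Now divide the error terms of Theorems 1 and 2 by $C_*$, and use $L/B\le\lambda$. The integrals in (12) are computed in Appendix C. ∎

**Corollary 2 (Value of Arrival Time).** Fix $\lambda>0$, $u\ge0$ and $A\ge\lambda$, and let $M\to\infty$. Put $c_d=V_d/\big(2(d+1)(4\pi)^d\big)$. For each receiver in Table I, every limit point of
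$$\frac{C}{(A/\lambda)^d(\log M)^{d+1}}$$
lies in $[\theta c_d,\ \theta c_d+K\lambda/A]$.

**Table I. Gain factors at high density**

| Receiver | Dimension | $\theta$ |
|---|---|---|
| Lossless, no clock | any $d$ | $1$ |
| Lossless, time bins of fixed width | any $d$ | $1$ |
| No clock, degradation $\eta(t)=\exp(-L^2t/(50\lambda^2))$ | $d=2$ | $32/25$ |
| No clock, shutter $\eta(t)=\mathbf 1\{t\le3\lambda^2/(2L)\}$ | $d=2$ | $16/9$ |
| Lossless, ideal clock | any $d$ | $2^{d/2}$ |

*Proof.* All five receivers are monotone. We have $L\sim\log M$ and $B\sim\sqrt2L/\lambda$. Appendix C shows that $C_*\sim\theta c_d(A/\lambda)^dL^{d+1}$. The claim follows from Theorems 1 and 2. ∎

The shutter keeps only a fraction $M^{-1/3+o(1)}$ of the molecules, yet it increases the capacity. The earliest arrivals are the least blurred, and without a clock their fine detail is buried in the shot noise of the others.

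## VI. Numerical Results

Table II evaluates $C_*\lambda^2/A^2$, in nats, for $d=2$ and $L=12$. The degradation column maximizes (13) of Appendix C over the decay rate. These numbers illustrate the formula. They are not certified capacities, because we have not computed $K$ or $L_0$.

**Table II. The capacity formula in 3D**

| $\lambda u$ | No clock | Best degradation | Ideal clock | Ideal clock / no clock |
|---|---|---|---|---|
| 0 | 5.73 | 7.33 | 11.46 | 2.00 |
| 1 | 8.59 | 9.32 | 14.32 | 1.67 |
| 10 | 34.38 | 34.38 | 40.11 | 1.17 |

By (12), the ideal clock multiplies $C_*$ by $(2L+6\lambda u)/(L+6\lambda u)$. This ratio falls from $2$ toward $1$ as the drift grows and the arrival times concentrate. Degradation increases $C_*$ for some decay rate exactly when $\lambda u<L/4$.

## VII. Conclusion and Future Work

### A. Summary and Conclusion

For dense release from a wide aperture under vertical drift, the leading term of the FAP capacity is the spectral integral (3), subject to (H). Independent signaling on a regular grid attains it, and Lemma 1 rules out a leading-order gain from uneven patterns. Arrival time adds a bounded amount of information for one molecule with positive drift [2]. In our regime, at fixed drift, it multiplies the capacity by $2^{d/2}$.

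### B. Potential Applications and Future Work

Theorem 2 bounds the rate of every molecular MIMO or index modulation scheme within this model, since counting molecules on receiver patches only processes our output. Theorem 1 suggests an emitter spacing of order $1/B$, which is about $\lambda/\log M$ at fixed drift.

For apertures comparable to $\lambda$, Corollary 2 gives the order $(\log M)^{d+1}$ but not the exact constant. Oblique drift, curved receivers and interference between successive releases are also not treated here.

## Appendix A: Derivation of the Arrival Time Estimates

We prove Lemma 3. Write $p=\lambda u$, so that $\lambda^2=1+p$.

*Part 1.* Put $\lambda'=\sqrt{\lambda^2-1/5}$. Then
$$e^{1/(10t)}g_\lambda(t)=\frac\lambda{\lambda'}e^{u(\lambda-\lambda')}g_{\lambda'}(t).$$
We have $\lambda/\lambda'\le\sqrt{5/4}$ and $u(\lambda-\lambda')\le u/(5\lambda)\le1/5$. The expectation is at most $\sqrt{5/4}\,e^{1/5}<3/2$.

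*Part 2.* Since $u/\lambda\le1$, we have $2B^2+u^2\ge(u+2L/\lambda)^2$. By (1), $\mathbb E\,e^{-B^2T}\le e^{-2L}$. The two consequences follow from Markov's inequality and from (2).

*Part 3.* For $t\ge1$, formula (1) gives
$$(1-e^{-1})\Pr(T>t)\le1-\mathbb E\,e^{-T/t}\le\sqrt{p^2+2(1+p)/t}-p\le2/\sqrt t .$$
This proves the first claim.

For the second, suppose that $p\ge1/L$, and let $z=\min(1,p)^2/4$. Then $2\lambda^2z\le\min(p,p^2)$. Completing the square in $g_\lambda$ gives
$$\mathbb E\,e^{zT}=\exp\big(p-\sqrt{p^2-2\lambda^2z}\big)\le e^{2\lambda^2z/p}\le e .$$
Hence $\Pr(T>L^4)\le e^{1-L^2/4}\le e^{-2L}$. ∎

## Appendix B: Proof of the Poisson Comparison

By data processing, it suffices to treat the full pairs $(T,Y)$. The permanent estimate below is that of [8], and we include its short proof.

Consider first $n\ge1$ molecules released at $x_1,\dots,x_n$ in a cell of squared diameter at most $1/10$. Let
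$$f_i(t,y)=g_\lambda(t)\varphi_t(y-x_i),\qquad f=\sum_if_i,\qquad\Sigma_{ij}=\int\frac{f_if_j}f .$$
The matrix $\Sigma$ is positive semidefinite and has unit row sums, so it has an eigenvalue $\xi_1=1$. Since $1/f\le n^{-2}\sum_j1/f_j$, Lemma 3(1) gives
$$\operatorname{tr}\Sigma\le\max_{i,j}\int\frac{f_i^2}{f_j}=\max_{i,j}\mathbb E\,e^{|x_i-x_j|^2/T}\le\frac32 .$$
The other eigenvalues $\xi_2,\dots,\xi_n$ therefore sum to at most $1/2$.

Let $P$ be the law of the unordered output of this cell, and let $\Pi$ be the Poisson law with intensity $f$. At a configuration $\{z_1,\dots,z_n\}$,
$$\frac{dP}{d\Pi}=e^n\,\frac{\operatorname{perm}[f_i(z_j)]}{\prod_jf(z_j)} .$$
Expanding the square of the permanent gives $\mathbb E_P[dP/d\Pi]=e^n\operatorname{perm}\Sigma$.

Let $\zeta$ be a circular complex Gaussian vector with covariance $\Sigma$. Wick's formula and the AM–GM inequality give
$$\operatorname{perm}\Sigma=\mathbb E\prod_i|\zeta_i|^2\le\frac{\mathbb E|\zeta|^{2n}}{n^n}=\frac{n!}{n^n}\sum_{k_1+\dots+k_n=n}\ \prod_i\xi_i^{k_i}\le\frac{n!}{n^n}\prod_{i\ge2}\frac1{1-\xi_i}\le\frac{2\,n!}{n^n}.$$
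Since $n!\le e\sqrt n\,(n/e)^n$, Jensen's inequality yields $D(P\|\Pi)\le\log(2e\sqrt n)$.

Now split $\mathcal A$ into $J_0=\lceil\sqrt{10d}\,A\rceil^d$ such cells, so that $A^d\le J_0\le KA^d$. The outputs of the cells are independent, and superposing them cannot increase the divergence. By concavity,
$$D(P_\mu\|\Pi_\mu)\le J_0\Big(2+\tfrac12\log(1+M/J_0)\Big)\le KLA^d .\qquad∎$$

## Appendix C: Calculating the Capacity Formula in Specific Scenarios

Write $p=\lambda u$.

### A. Closed Forms for $d=2$

Use polar coordinates and substitute $z=\lambda(\sqrt{|\omega|^2+u^2}-u)$, so that $|\omega|\,d|\omega|=(z+p)\,dz/\lambda^2$. With no clock,
$$C_*=\frac{A^2}{4\pi\lambda^2}\int_0^{L/2}(L-2z)(z+p)\,dz=\frac{A^2L^2(L+6p)}{96\pi\lambda^2}.$$
With the ideal clock, first rescale $\omega$ by $\sqrt2$. This gives
$$C_*=\frac{A^2}{8\pi\lambda^2}\int_0^{L}(L-z)(z+p)\,dz=\frac{A^2L^2(2L+6p)}{96\pi\lambda^2}.$$

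For degradation $\eta(t)=e^{-\beta t}$ with no clock, put $w=\lambda\sqrt{u^2+2\beta}$. By (1),
$$\Gamma(\omega)=e^{-(w-p)}\exp\Big(-2\big(\sqrt{\lambda^2|\omega|^2+w^2}-w\big)\Big).$$
The no-clock integral applies with $(L,p)$ replaced by $(L+p-w,\,w)$, and so
$$C_*=\frac{A^2\,(L+p-w)_+^2\,(L+p+5w)}{96\pi\lambda^2}.\tag{13}$$
Over $w\ge p$, this is largest at $w=\max\{p,(L+p)/5\}$. The rate in Table I has $w\sim L/5$, which gives $\theta=32/25$.

### B. Limits at Fixed Drift

Substitute $|\omega|=xL/\lambda$. By (2), the functions $L^{-1}\log_+(e^L\Gamma)$ are at most $1$ and vanish outside a fixed bounded range of $x$. By dominated convergence, it suffices to find their pointwise limits.

With no clock, the limit is $(1-2x)_+$. Its integral over $\mathbb R^d$ is $2^{-d}V_d/(d+1)$, which gives $c_d$. With the ideal clock, the limit is $(1-\sqrt2x)_+$, so $\theta=2^{d/2}$.

For time bins of fixed width $\Delta$, separating the first bin from the others gives
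$$\Phi(\omega)^2\le\Gamma(\omega)\le\frac{\Phi(\omega)^2}{\Pr(T\le\Delta)}+e^{-\Delta|\omega|^2}.$$
The limit is again $(1-2x)_+$, so $\theta=1$.

For the shutter at $t_*=3\lambda^2/(2L)$,
$$\Gamma(\omega)=\frac{\big(\mathbb E[e^{-T|\omega|^2/2};\,T\le t_*]\big)^2}{\Pr(T\le t_*)} .$$
Substitute $t=\lambda^2/(rL)$. Laplace's method gives $\Pr(T\le t_*)=e^{-L/3+o(L)}$ and
$$-\frac1L\log\Gamma\ \longrightarrow\ \min_{r\ge2/3}\Big(r+\frac{x^2}r\Big)-\frac13 .$$
The limiting integrand is therefore $(\frac23-\frac32x^2)_+$. For $d=2$,
$$\theta=\frac{\int_0^{2/3}(\frac23-\frac32x^2)\,x\,dx}{\int_0^{1/2}(1-2x)\,x\,dx}=\frac{2/27}{1/24}=\frac{16}9 .$$
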